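# The Exact Order in Kiefer's Inequality for the Empirical and Bernstein Copulas

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider i.i.d. observations with continuous margins in a fixed dimension $d$, and the probability that the empirical copula is at uniform distance more than $t/\sqrt n$ from the true copula, $t\ge2$. We determine its supremum over all sample sizes and all copulas, up to constants depending only on $d$. The order is $t^2e^{-2t^2}$ for $d=2$, and
$$t^{1/(d-1)}(\log t)^{(d-2)/(d-1)}\exp\{-2t^2/(d-1)^2\}$$
for $d\ge3$. The lower bound holds asymptotically for every estimator, even among copulas with a continuous positive density on the open cube. Thus Kiefer's exponent $2-\epsilon$, used by Bouezmarni, El Ghouch and Taamouti in their study of unbounded copula densities, is valid for the empirical copula in dimension two and in no higher dimension. The same order describes the stochastic error of the Bernstein copula estimator, in the worst case over its degree.

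**Key words:** Empirical copula; Bernstein polynomial; Kiefer inequality; exponential bound; minimax lower bound.

## 1 Introduction

Many copulas used in practice have unbounded densities, so it is useful to control their estimators by inequalities that need no regularity at all. Bouezmarni, El Ghouch and Taamouti (2011) take this route for the Bernstein estimator of a copula density. Both of their propositions handle the stochastic error through the bound
$$\mathbb P\big(\sqrt n\,\|C_n-C\|>t\big)\le K_\epsilon\, e^{-(2-\epsilon)t^2},\qquad \epsilon>0, \tag{1}$$
where $C_n$ is the empirical copula and $\|\cdot\|$ is the uniform norm. They work with $d=2$ and indicate that their results extend to any dimension. They take (1) from Kiefer (1961). Kiefer's theorem, however, concerns the empirical distribution function, whereas $C_n$ is computed from ranks. The purpose of this paper is to decide when (1) is true and to find the best bound that can replace it.

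For distribution functions the question has a long history. Dvoretzky, Kiefer and Wolfowitz (1956) obtain the bound $Ke^{-2t^2}$ on the line, and Massart (1990) shows that $K=2$ suffices. Kiefer (1961) obtains the exponent $2-\epsilon$ in every dimension. Adler and Brown (1986) find the worst-case order $t^{2(d-1)}e^{-2t^2}$ for the Gaussian limit. Talagrand (1994) proves finite-sample bounds of this precision for Vapnik–Chervonenkis classes of sets.

For copulas the theory is mainly asymptotic. The empirical copula goes back to Deheuvels (1979), and Segers (2012) proves its weak convergence under mild smoothness. Genest and Segers (2010) show that ranks reduce the asymptotic covariance under a positive dependence condition. Smoothed versions are studied by Sancetta and Satchell (2004), Janssen et al. (2012) and Choudhury et al. (2026). The usual distribution-free argument bounds $\|C_n-C\|$ by the error of the joint empirical distribution function plus the $d$ marginal errors. It gives any exponent below $2/(d+1)^2$, and we know of no better published exponent.

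In this paper we find the exact order. Put $a=1/(d-1)$ and
$$\pi_d(t)=\omega_d(t)\,e^{-2a^2t^2},\qquad \omega_d(t)=\begin{cases}t^2,&d=2,\\ t^{a}(\log t)^{1-a},&d\ge3.\end{cases}$$
For i.i.d. data with continuous margins we prove
$$\sup_{n,\,C}\ \mathbb P\big(\sqrt n\,\|C_n-C\|>t\big)\asymp\pi_d(t),\qquad t\ge2, \tag{2}$$
with constants depending only on $d$. We also show that no estimator has a smaller worst-case order as $n\to\infty$. For $d=2$, (1) is therefore true, and $e^{\epsilon t^2}$ can be replaced by $t^2$ but by nothing of smaller order. For $d\ge3$, (1) is false for small $\epsilon$. Moreover, the power of $t$ is then fractional and decreases with the dimension, while for distribution functions it increases.

The plan of discarding functions of small variance and summing local bounds over the others comes from Adler and Brown (1986) and Talagrand (1994). For $d=2$, Lemma 1 below reduces the upper bound to one of their type. For $d\ge3$ the relevant functions are not indicators, and most of the work is to describe those of nearly maximal variance. Exponential tilting, Poissonization and the second moment method are used in standard ways.

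Section 2 defines the estimators. Section 3 proves the lower bound and the matching upper bound. Section 4 returns to (1) and to the Bernstein estimator, and Section 5 concludes.

## 2 Empirical and Bernstein copula estimators

Let $X_1,\dots,X_n$ be i.i.d. in $\mathbb R^d$, $d\ge2$, with law $P$, continuous margins and copula $C$. If $F_{nj}$ denotes the $j$th marginal empirical distribution function, the empirical copula is
$$C_n(u)=\frac1n\sum_{i=1}^n\mathbf 1\{F_{n1}(X_{i1})\le u_1,\dots,F_{nd}(X_{id})\le u_d\}.$$
For a function $G$ on $[0,1]^d$ let
$$B_kG(u)=\sum_{v\in\{0,\dots,k\}^d}G(v/k)\prod_{j=1}^d\binom k{v_j}u_j^{v_j}(1-u_j)^{k-v_j}.$$
The Bernstein estimators of the copula and of its density are $\hat C_k=B_kC_n$ and $\hat c_k=\partial_1\cdots\partial_d\hat C_k$. We put $c_k=\partial_1\cdots\partial_dB_kC$.

We write $P_n$ for the empirical measure, $\mathbb G_n=\sqrt n(P_n-P)$, and $\mathbb G_P$ for the $P$-Brownian bridge. The letters $K$ and $\gamma$ denote positive constants that depend only on $d$ and may change from line to line. Inequalities between vectors are coordinatewise.

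For $z\in\mathbb R^d$ and $J\subset\{1,\dots,d\}$ define
$$f_{z,J}(x)=\mathbf 1\{x\le z\}-\sum_{j\in J}\mathbf 1\{x_j\le z_j\}.$$
Let $g_{z,\emptyset}=af_{z,\emptyset}$, and let $g_{z,J}=1+af_{z,J}$ for $J\ne\emptyset$. The values of these functions are multiples of $a$ in $[0,1]$. When $J=\{1,\dots,d\}$ we write $g_z$. Then
$$g_z=a(N_z-1)_+,\qquad N_z(x)=\#\{j:x_j>z_j\}.$$
For any $g$ with values in $[0,1]$ we set
$$\Delta(g)=\tfrac14-\operatorname{Var}_P(g)=(Pg-\tfrac12)^2+P[g(1-g)]. \tag{3}$$

**Lemma 1.** *If $P$ has uniform margins on $[0,1]$, then almost surely*
$$\sqrt n\,\|C_n-C\|\le(d-1)\max_J\sup_{z\in[0,1]^d}|\mathbb G_ng_{z,J}|+d/\sqrt n .$$

**Proof of Lemma 1** Rounding the coordinates of $u$ down to multiples of $1/n$ leaves $C_n(u)$ unchanged and moves $C(u)$ by at most $d/n$. So let $u$ lie on this grid. Let $y_j$ be the order statistic of rank $nu_j$ in coordinate $j$, with $y_j=0$ if $u_j=0$. Then $C_n(u)=P_n(x\le y)$ and $P_n(x_j\le y_j)=P(x_j\le u_j)$. With $z=u\wedge y$ and $J=\{j:y_j>u_j\}$,
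$$C_n(u)\le P_n(x\le z)+\sum_{j\in J}P_n(z_j<x_j\le y_j)=P_n(x\le z)+\sum_{j\in J}(P-P_n)(x_j\le z_j).$$
Since $C(u)\ge P(x\le z)$, we get $C_n(u)-C(u)\le(P_n-P)f_{z,J}$. Exchanging $(P_n,y)$ and $(P,u)$ bounds $C(u)-C_n(u)$ in the same way. ■

## 3 Main results

### 3.1 Lower bound

Let $\mathcal D$ be the set of laws with continuous margins whose copula has a continuous positive density on $(0,1)^d$. As in Bouezmarni et al. (2011), this density may be unbounded.

**Proposition 1.** *Let $d\ge2$. For every $t\ge2$ and every sequence of estimators $\tilde C_n$,*
$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal D}\ \mathbb P\big(\sqrt n\,\|\tilde C_n-C\|>t\big)\ge\gamma\,\pi_d(t).$$

**Proof of Proposition 1** The left side is nonincreasing in $t$, so we may take $\lambda=at$ large. We first find a law $P$ with bounded support, and finitely many points $z^1,\dots,z^q$, such that
$$\mathbb P\Big(\max_l|\mathbb G_Pg_{z^l}|>\lambda\Big)>\gamma\,\omega_d(\lambda)e^{-2\lambda^2}. \tag{4}$$
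The Gaussian processes below have continuous paths in their parameters. It is therefore enough to prove (4) with a supremum over $z$.

For $d=2$, let $P$ be uniform on $\{(-s,s):0<s<1\}$. For $z=(-v,u)$ we have $g_z=\mathbf 1\{u<s<v\}$. The supremum is the range of a Brownian bridge, whose tail is equivalent to $8\lambda^2e^{-2\lambda^2}$ (Kuiper, 1960). Steps 1 to 3 treat $d\ge3$.

*Step 1: the example.* Let $m=\lfloor\lambda\rfloor$. Half of the mass of $P$ is on the atoms
$$x^{(l)}=(-l,\dots,-l,\,m+1),\qquad l=0,\dots,m-1.$$
Each atom with $l\ge1$ has mass $\lambda^{-2}$, and $x^{(0)}$ has the rest of this half. The other half is uniform on the union $H$ of $d-1$ segments. The $i$th segment consists of the points with $x_i=-s$, $x_d=s$, $0<s<m$, and all other coordinates equal to $-m-1$.

Take $z=(-v_1,\dots,-v_{d-1},u)$ with $l\le u<v_i\le l+1$ for all $i$. Then $N_z=d$ on $S_l=\{x^{(0)},\dots,x^{(l)}\}$, and $N_z=1$ on the other atoms. On the $i$th segment, $N_z=2$ if $u<s<v_i$, and $N_z\le1$ otherwise. If $V$ is the union of these $d-1$ subsegments, then
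$$g_z=\mathbf 1_{S_l}+a\mathbf 1_V\qquad P\text{-almost surely}. \tag{5}$$

Put $\xi_l=\mathbb G_P\mathbf 1_{S_l}$. Let $W$ be a Gaussian white noise on $H$ with control measure $P$, independent of the $\xi_l$. A comparison of covariances shows that we may take
$$\mathbb G_P\mathbf 1_V=W(V)-2P(V)\{\xi_{m-1}+W(H)\},\qquad V\subset H.$$
Write $|V|=16\lambda^2P(V)$ and $\Lambda(V)=4\lambda W(V)-|V|/2$. Then
$$4\lambda\,\mathbb G_P\mathbf 1_V=\Lambda(V)-\frac{|V|}{2\lambda}\{\xi_{m-1}+W(H)-\lambda\}. \tag{6}$$

*Step 2: the segments.* Fix $l$, and measure time along the segments by $|\cdot|$. On the portions $l<s<l+1$, $\Lambda$ defines independent Brownian motions $\Lambda_1,\dots,\Lambda_{d-1}$ with drift $-1/2$, each running for a time at least $8a\lambda$. Put
$$b=\log\lambda+(d-2)\log\log\lambda,\qquad \tau=16b.$$
For integers $0\le h\le a\lambda$ let $R_i(h)=\max_{0\le s\le\tau}\{\Lambda_i(h+s)-\Lambda_i(h)\}$ and
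$$\Omega_h=\Big\{\min_iR_i(h)\ge b/d,\quad b<\sum_iR_i(h)\le b+1\Big\}.$$
With an infinite horizon, the $R_i(h)$ would be independent standard exponential variables, and the probability of this event would be of order $b^{d-2}e^{-b}\asymp1/\lambda$. The process $e^{\Lambda_i(s)/2}$ is a supermartingale with mean $e^{-s/8}$. Hence truncation at $\tau$ changes a maximum with probability at most $e^{-\tau/8}\le\lambda^{-2}$, and $\mathbb P(\Omega_h)\asymp1/\lambda$.

The events $\Omega_h$ and $\Omega_{h'}$ are independent if $h'-h>\tau$. Suppose that $0<h'-h\le\tau$ and that both occur. One possibility is that some $\Lambda_i-\Lambda_i(h)$ reaches $b/d$ on $[h,h']$. Otherwise $R_i(h)\le\Lambda_i(h')-\Lambda_i(h)+R_i(h')$ for every $i$, which forces $\sum_i\{\Lambda_i(h')-\Lambda_i(h)\}\ge-1$. These conditions on the increments over $[h,h']$ are independent of $\Omega_{h'}$. Therefore
$$\mathbb P(\Omega_h\mid\Omega_{h'})\le de^{-b/d}+2e^{-(h'-h)/8}.$$
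It follows that $Z=\sum_h\mathbf 1_{\Omega_h}$ satisfies $\mathbb EZ\asymp1$ and $\mathbb EZ^2\le K$, so $\mathbb P(Z\ge1)\ge\gamma$.

Let $\mathcal E_l$ be the event that $Z\ge1$ and $W(H)\le\sqrt\lambda$. It depends only on $W$, and $\mathbb P(\mathcal E_l)\ge\gamma$. On $\mathcal E_l\cap\{\xi_{m-1}\le\lambda+\sqrt\lambda\}$, (6) provides a set $V$ as in (5), with $|V|\le d\tau$, such that $4\lambda\,\mathbb G_P\mathbf 1_V>b-1$.

*Step 3: the atoms.* Let $\lambda'=\lambda-a(b-1)/(4\lambda)$. Each $\xi_l$ has variance in $[\frac14-\lambda^{-2},\frac14]$, so $\mathbb P(\xi_l>\lambda')\asymp\lambda^{-1}e^{-2\lambda'^2}$. By (3), $(\xi_l+\xi_{l'})/2$ has variance at most $\frac14-|l-l'|/(4\lambda^2)$. Thus
$$\mathbb P(\xi_l>\lambda',\ \xi_{l'}>\lambda')\le K\lambda^{-1}e^{-2\lambda'^2-|l-l'|}.$$
The second moment method gives $\mathbb P(\max_l\xi_l>\lambda')\ge\gamma e^{-2\lambda'^2}$. The probability of $\{\xi_{m-1}>\lambda+\sqrt\lambda\}$ is negligible in comparison.

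Select the first $l$ with $\xi_l>\lambda'$, and intersect with the independent event $\mathcal E_l$. By (5), some $\mathbb G_Pg_z$ exceeds $\lambda$ with probability at least
$$\gamma e^{-2\lambda'^2}\asymp e^{-2\lambda^2+ab}=\omega_d(\lambda)e^{-2\lambda^2}.$$
This proves (4).

*Step 4: a smooth law.* The left side of (4) is a lower semicontinuous function of the covariance matrix of the $g_{z^l}$. So (4) survives small changes of this matrix, and we make three such changes.

First, increase the $z^l$ slightly so that, for each $j$, the numbers $z^l_j$ are distinct and are not atoms of the $j$th margin. This is allowed because $g_z$ is right continuous in $z$. Second, convolve $P$ with a normal law of small variance. Third, mix the result, with a small fixed weight, with the average of the laws $N(x^{lj},\varepsilon^2I)$, $l\le q$, $j\le d$. Here the $j$th coordinate of $x^{lj}$ is $z^l_j$. Its other coordinates equal a number smaller than all coordinates of $z^1,\dots,z^q$.

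Call the resulting law $P_0$, and put
$$\dot C_{lj}=P_0(x_i\le z^l_i\ \text{for all }i\ne j\mid x_j=z^l_j),\qquad f^l(x)=\mathbf 1\{x\le z^l\}-\sum_j\dot C_{lj}\mathbf 1\{x_j\le z^l_j\}.$$
As $\varepsilon\to0$, the component centred at $x^{lj}$ contributes order $1/\varepsilon$ to the $j$th marginal density at $z^l_j$, while the other contributions stay bounded. Hence $\dot C_{lj}\to1$, and $f^l\to(d-1)(g_{z^l}-1)$ uniformly. For a small fixed $\varepsilon$ we obtain
$$\mathbb P\Big(\max_l|\mathbb G_{P_0}f^l|>t\Big)\ge\gamma\,\pi_d(t). \tag{7}$$

*Step 5: arbitrary estimators.* Let $u^l_j=P_0(x_j\le z^l_j)$. For bounded continuous $\phi$ with $P_0\phi=0$, put $dP_s=(1+s\phi)\,dP_0$. For small $s$, the joint and marginal densities of $P_s$ are continuous and positive, so $P_s\in\mathcal D$. Let $C_s$ be its copula and $p_j$ the $j$th marginal density of $P_0$.

At $s=0$, the $u^l_j$-quantile of the $j$th margin of $P_s$ has derivative $-P_0[\phi\mathbf 1\{x_j\le z^l_j\}]/p_j(z^l_j)$. The $j$th partial derivative of the distribution function of $P_0$ at $z^l$ is $p_j(z^l_j)\dot C_{lj}$. By the chain rule,
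$$\frac{d}{ds}C_s(u^l)\Big|_{s=0}=P_0[\phi f^l].$$
The scores $\phi$ form a dense linear subspace of the centred functions in $L_2(P_0)$. So the functional $(C(u^l))_{l\le q}$ has efficient influence function $(f^l-P_0f^l)_{l\le q}$.

We apply the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 25.21). Consider a functional that is differentiable relative to a linear tangent set, any estimators, and a subconvex loss applied to $\sqrt n$ times the error. The theorem states that the lower limit of the maximal risk is at least the expected loss of a centred normal vector with the covariance of the efficient influence function. With the loss $\mathbf 1\{\max_l|y_l|>t\}$, this is the left side of (7). ■

### 3.2 Upper bound

The next proposition shows that the example is as bad as possible, including its logarithmic factor.

**Proposition 2.** *Let $d\ge2$. For every $n\ge1$, every law with continuous margins and every $t\ge2$,*
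$$\mathbb P\big(\sqrt n\,\|C_n-C\|>t\big)\le K\,\pi_d(t).$$

We may suppose that $P$ has uniform margins. For $1\le\lambda\le\sqrt n$ we use the notation
$$M=\lambda^2,\qquad \mu=MP,\qquad \theta=4\lambda/\sqrt n\le4,$$
and $\sigma\in\{-1,1\}$ is a fixed sign.

A *simple family* is a finite family of functions $\alpha g_{z,J}+\beta$, where only $z$ varies and $\alpha,\beta$ are measurable functions bounded by $K$. Suppose that the members $\phi$ of a simple family vanish outside a set $B$. For i.i.d. observations from any law $Q$, of which $\nu_B$ fall in $B$, and any $s>0$,
$$\mathbb E\exp\Big(s\max_\phi\Big|\sum_i\{\phi(X_i)-Q\phi\}\Big|\Big)\le K\,\mathbb E\,e^{Ks^2\nu_B}. \tag{8}$$
To see this, symmetrize and condition on the observations. The family has polynomial covering numbers, uniformly in the measure, because orthants and half-spaces are Vapnik–Chervonenkis classes. Dudley's bound gives a conditional mean of at most $K\sqrt{\nu_B}$ for the Rademacher maximum (van der Vaart and Wellner, 1996, Chapters 2.2, 2.3 and 2.6). The bounded differences inequality in the $\nu_B$ relevant signs then gives (8).

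The proof of Proposition 2 rests on a local inequality and a counting lemma.

**Lemma 2.** *Let $g$ take values in $[0,1]$. Suppose that the members $h$ of a simple family all equal $g$ outside a set $B$ with $\mu(B)\le b$. Then, for every real $y$,*
$$\mathbb P\Big(\max_h\sigma\mathbb G_nh>y\Big)\le\frac K\lambda\exp\big\{2\lambda^2-4\lambda y-\gamma\lambda^2(\Delta(g)+\theta^2)+Kb\big\}.$$

**Proof of Lemma 2** Replacing $g,h$ by $1-g,1-h$, we may take $\sigma=1$. Let $\psi(s)=\log Pe^{s(g-Pg)}$ and $dQ_s=e^{s(g-Pg)-\psi(s)}dP$. Put $m(s)=Q_sg$, and let $\Delta_s$ be the quantity (3) computed under $Q_s$. Then $m'=\psi''=\frac14-\Delta_s\ge0$, so
$$\psi(\theta)=\frac{\theta^2}8-\int_0^\theta(\theta-s)\Delta_s\,ds .$$
For $0\le s\le\theta$ we have $|m(s)-m(0)|\le\theta/4$ and $dQ_s/dP\ge e^{-4}$. Hence $\Delta(g)\le e^4\Delta_s+\theta^2/8$.

Where $\Delta_s<(\theta/64)^2$, we have $m'\ge1/8$ and $|m-\frac12|<\theta/64$. This set of $s$ therefore has measure at most $\theta/4$. On the rest of $[0,\theta/2]$ we have $\Delta_s\ge\gamma(\Delta(g)+\theta^2)$. Consequently
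$$n\psi(\theta)\le2\lambda^2-\gamma\lambda^2(\Delta(g)+\theta^2).$$

Put $Q=Q_\theta$, $\xi=4\lambda\mathbb G_ng$ and $Y=4\lambda\max_h|\mathbb G_n(h-g)|$. The probability in the lemma is at most
$$e^{n\psi(\theta)}\,\mathbb E_Q\big[e^{-\xi};\ \xi>4\lambda y-Y\big]. \tag{9}$$
Since $|dQ/dP-1|\le K\theta$, centring at $Q$ instead of $P$ changes $Y$ by at most $Kb$. By (8),
$$\mathbb E_Qe^{2Y}\le Ke^{Kb}\,\mathbb E_Qe^{K\theta^2\nu_B}\le Ke^{Kb}.$$
This proves the lemma without the factor $1/\lambda$. If $\Delta(g)\ge1/100$ or $b\ge\lambda^2/100$, that factor is obtained by changing $\gamma$ and $K$.

In the remaining case, (3) shows that $\{g\le1/3\}\setminus B$ and $\{g\ge2/3\}\setminus B$ both have $P$-probability at least $1/3$. So the variance of $g$ under $Q(\cdot\mid B^c)$ is at least $\gamma$. Condition on the indices and values of the observations in $B$, which fixes $Y$. By the Berry–Esseen theorem, $\xi$ falls in any unit interval with conditional probability at most $K\theta^{-1}(n-\nu_B+1)^{-1/2}$. The expectation in (9) is thus at most
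$$K\theta^{-1}e^{-4\lambda y}\,\mathbb E_Q\big[e^Y(n-\nu_B+1)^{-1/2}\big].$$
We conclude by the Cauchy–Schwarz inequality and $\mathbb E_Q(n-\nu_B+1)^{-1}\le1/\{nQ(B^c)\}$. ■

Let $E$ be a set with $\mu(E)\le R$, where $R\ge1$. Cut each axis into $\lceil R\rceil$ intervals $I$ such that $\mu(E\cap\{x_j\in I\})\le1$. We call their products the *$E$-cells*; there are at most $(2R)^d$ of them. As $z$ ranges over one $E$-cell, the functions $g_{z,J}$ agree on $E$ outside a fixed set of $\mu$-measure at most $d$.

A *bracket of level* $s\in\{0,1,\dots\}$ is a pair of sets $W\subset W'$ with $s\le\mu(W)<s+1$ and $\mu(W'\setminus W)\le d+1$. It covers $V$ if $W\subset V\subset W'$. A family of sets has *breadth* at most $\mathcal N$ if it can be covered using at most $\mathcal N$ brackets of each level.

**Lemma 3.** *The family $V_z=E\cap\{N_z\ge2\}$, $z\in[0,1]^d$, has breadth at most $(4R)^{d-1}$. If one coordinate $z_j$ is confined to an interval $I$ with $\mu(E\cap\{x_j\in I\})\le1$, the breadth is at most $(4R)^{d-2}$. The brackets can be taken inside $E$.*

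**Proof of Lemma 3** Index the $E$-cells by integer vectors, and group those whose indices differ by a multiple of $(1,\dots,1)$. There are at most $(4R)^{d-1}$ groups. The cells of a group are totally ordered, and $V_z$ decreases in $z$.

In one group, consider the cells whose upper corner $y$ satisfies $s\le\mu(V_y)<s+1$. Let $W$ be the set $V$ at the largest of their upper corners, and $W'$ the set $V$ at the smallest of their lower corners. This is a bracket of level $s$ that covers $V_z$ for every $z$ in these cells. For the second statement, use the single interval $I$ in coordinate $j$ and form the groups in the other coordinates. ■

**Proof of Proposition 2** We may assume that $t$ is large and that $t\le\sqrt n$. Then $\lambda=a(t-d/\sqrt n)$ satisfies $\lambda^2\ge a^2t^2-K$. By Lemma 1 and right continuity in $z$, it suffices to show that
$$\mathbb P\Big(\max_{z\in\mathcal Z}\sigma\mathbb G_ng_{z,J}>\lambda\Big)\le K\omega_d(\lambda)e^{-2\lambda^2} \tag{10}$$
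for large $\lambda$, each $J$, and every finite $\mathcal Z\subset[0,1]^d$.

Let $d=2$. After reflecting coordinates, $g_{z,J}$ or $1-g_{z,J}$ is almost surely the indicator of $\{N_z\ge2\}$. Apply Lemma 3 with $E=[0,1]^2$, and Lemma 2 with $g=\mathbf 1_W$ in each bracket. The left side of (10) is at most
$$KM\lambda^{-1}e^{-2\lambda^2}\sum_se^{-\gamma(s-M/2)^2/M}\le K\lambda^2e^{-2\lambda^2}.$$
From now on $d\ge3$.

*Step 1: reduction to nearly maximal variance.* Let $L$ be the power of $4$ in $[A\log\lambda,4A\log\lambda)$, where $A$ is a large constant depending on $d$. Apply Lemma 2 in each $[0,1]^d$-cell. The parameters with $\lambda^2(\Delta(g_{z,J})+\theta^2)>L/(2d)$ contribute at most
$$KM^de^{-2\lambda^2-\gamma L/(2d)}\le Ke^{-2\lambda^2}.$$
We remove them from $\mathcal Z$, and assume that some parameters remain. Put
$$S_z=\{g_{z,J}=1\},\qquad I_z=\{0<g_{z,J}<1\},\qquad s(z)=\mu(S_z).$$
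On $I_z$ we have $g_{z,J}(1-g_{z,J})\ge1/(2d)$. Hence (3) gives, for all $z\in\mathcal Z$,
$$\mu(I_z)\le L,\qquad |s(z)-M/2|\le2\lambda\sqrt L,\qquad \theta\le\eta:=\sqrt L/\lambda. \tag{11}$$

*Step 2: the sets $J$ with $|J|<d$.* If $|J|\le d-2$, the range of $g_{z,J}$ has length at most $1-a$. Then $\Delta(g_{z,J})\ge\gamma$, and no parameter survives Step 1.

If $|J|=d-1$, say $J=\{1,\dots,d-1\}$, then
$$S_z=\{x_j>z_j\text{ for }j<d\},\qquad O_z:=\{g_{z,J}=0\}=\{x_j\le z_j\text{ for }j<d,\ x_d>z_d\}.$$
Split $\mathcal Z$ into at most $K\lambda$ groups on which $s(z)$ varies by at most $L$. If $y_1\le z_1$, then $S_z\cap O_y=\emptyset$, so $\mu(S_z\setminus S_y)\le L$. It follows that $\mu(S_y\setminus S_z)\le2L$ and $\mu(O_y\setminus O_z)\le3L$ for all $y,z$ in one group.

The intersection of the $S_z$ in a group is the intersection of at most $d$ of them, and the same holds for the $O_z$. So the functions of a group agree outside a set $E$ with $\mu(E)\le KL$. Lemma 2, applied in each $E$-cell, gives a total of at most $KL^de^{-2\lambda^2}$ over all groups. This proves (10) for these $J$.

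It remains to treat $g_z=a(N_z-1)_+$. In this case $S_z=\{N_z=d\}$ and $S_z\cup I_z=\{N_z\ge2\}$.

*Step 3: a decomposition of the parameters.* We define decreasing sets $\mathcal Z_r$ for the scales $r=L,L/4,\dots,1$, starting from $\mathcal Z_L=\mathcal Z$. Let $D=2d+4$ and, for integers $p$,
$$\mathcal Z_{r,p}=\{z\in\mathcal Z_r:pr\le s(z)<(p+1)r\},\qquad \mathcal Z^*_{r,p}=\bigcup_{|p'-p|\le D}\mathcal Z_{r,p'}.$$
For each nonempty class $\mathcal Z_{r,p}$, partition the cube into
$$U_{r,p}=\bigcap_{z\in\mathcal Z_{r,p}}S_z,\qquad H_{r,p}=\bigcap_{y\in\mathcal Z^*_{r,p}}\{N_y\le2\},$$
and the remainder $T_{r,p}$. If $r>1$, a parameter $z\in\mathcal Z_{r,p}$ passes to $\mathcal Z_{r/4}$ when $\mu(I_z\setminus H_{r,p})\le r/4$. Let $\mathcal Y_{r,p}$ consist of those that do not pass, with $\mathcal Y_{1,p}=\mathcal Z_{1,p}$. The sets $\mathcal Y_{r,p}$ partition $\mathcal Z$. We claim:

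**(a)** $\mu(T_{r,p})\le Kr$.

**(b)** If $\mathcal Z_{r,p}\ne\emptyset$ and $z\in\mathcal Z_{r,p'}$ with $p'\le p-D$, then $z_j>\max\{y_j:y\in\mathcal Z_{r,p}\}$ for at least $d-1$ indices $j$.

Both rest on the following property of every $z\in\mathcal Z_r$:
$$\mu\Big(I_z\cap\bigcup\big\{\{N_y\ge3\}:y\in\mathcal Z_r,\ |s(y)-s(z)|\le4Dr\big\}\Big)\le r. \tag{12}$$
For $r=L$ this follows from (11). For $r<L$ it follows from the rule by which $z$ passed from scale $4r$.

Drop the indices from $U,T,H$, and let $y,z\in\mathcal Z^*_{r,p}$. Since $d\ge3$, one of them, say $z$, is at least as large as the other in two coordinates. Then $S_z\subset S_y\cup I_y$, and (12) gives $\mu(S_z\setminus S_y)\le r$. In either order, therefore,
$$\mu(S_y\setminus S_z)\le r+|s(y)-s(z)|.$$
The set $U$ is the intersection of at most $d$ of the $S_z$, $z\in\mathcal Z_{r,p}$. Hence $\mu(U)\ge(p-2d)r$, and $\mu(S_y\setminus U)\le Kr$ for $y\in\mathcal Z^*_{r,p}$. For these $y$, (12) also gives $\mu(I_y\setminus H)\le r$. Thus
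$$\mu(T\cap\{N_y\ge2\})\le Kr,\qquad y\in\mathcal Z^*_{r,p}. \tag{13}$$

Fix three coordinates. Let $T'$ be the set of $x\in T$ that exceed some $y\in\mathcal Z^*_{r,p}$ in all three. Say that $x'$ *beats* $x$ if $x'_j\ge x_j$ in at least two of the three. By (13), the points of $T'$ that beat a given $x\in T'$ have measure at most $Kr$. Of any two points, one beats the other. Fubini's theorem gives $\mu(T')^2\le2Kr\,\mu(T')$. Since $T$ is the union of the $\binom d3$ sets $T'$, (a) follows.

For (b), put $\delta=(p-p'+1)r\ge Dr$. Let $r'\ge r$ be the largest scale not exceeding $\delta/D$. Either $r'=L$ or $\delta<4Dr'$. So (11), or (12) at scale $r'$, gives $\mu(I_z\cap U)\le\delta/D$. On the other hand,
$$\mu(U\setminus S_z)\ge\delta-(2d+2)r\ge2\delta/D.$$
Some $x\in U$ therefore has $N_z(x)\le1$. Since $x>y$ for all $y\in\mathcal Z_{r,p}$, (b) follows.

*Step 4: the probability for one class.* For $z\in\mathcal Z_{r,p}$ we have
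$$g_z=g_z\mathbf 1_{H^c}+a\mathbf 1_{V_z},\qquad V_z=H\cap\{N_z\ge2\},\qquad \mu(V_z)\le L.$$
Let $\mathcal N_{r,p}$ be the breadth of these sets $V_z$, with brackets inside $H$. Put $w_{r,p}=\exp\{-\gamma(pr-M/2)^2/M\}$. We show that
$$\mathbb P\Big(\max_{z\in\mathcal Y_{r,p}}\sigma\mathbb G_ng_z>\lambda\Big)\le Ke^{-2\lambda^2}\big(\lambda^{-1}e^{-\gamma r}w_{r,p}\,\mathcal N_{r,p}^{\,a}+e^{-\lambda}\big). \tag{14}$$

For $z\in\mathcal Y_{r,p}$ we have $\mu(I_z\setminus H)\ge(r-1)/4$ and $|\mu(g_z\mathbf 1_{H^c})-pr|\le2L$. By (3),
$$\lambda^2\Delta(g_z\mathbf 1_{H^c})\ge\gamma r+\frac{(pr-M/2)^2}{2M}-K.$$
These functions agree outside $T$, and by (a) there are at most $Kr^d$ $T$-cells. Lemma 2 gives, for every real $y$,
$$\Psi(y):=\mathbb P\Big(\max_{z\in\mathcal Y_{r,p}}\sigma\mathbb G_n(g_z\mathbf 1_{H^c})>y\Big)\le K\lambda^{-1}e^{-\gamma r}w_{r,p}\,e^{2\lambda^2-4\lambda y}. \tag{15}$$

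We split the event in (14) in two. On the part where $\sigma\mathbb G_n\mathbf 1_{H^c}\le\lambda-1$, some $z$ satisfies $\sigma\mathbb G_n(2g_z-\mathbf 1_{H^c})>\lambda+1$. In one $[0,1]^d$-cell, these functions equal $\mathbf 1_{H^c}$ outside a fixed set of $\mu$-measure at most $KL$. By Lemma 2, this part has probability at most $KM^de^{-2\lambda^2-4\lambda+KL}\le Ke^{-2\lambda^2-\lambda}$.

On the other part, the number $\nu$ of observations in $H$ satisfies
$$\sigma\nu<\sigma m,\qquad m=nP(H)-\sigma\sqrt n(\lambda-1).$$
By (11) and (a), $P(H)=\frac12+O(\eta)$ and $m\ge n/4$. Realize the observations in $H$ as the first $\nu$ terms of an i.i.d. sequence from $P(\cdot\mid H)$, independent of $\nu$ and of the observations outside $H$. Let $\nu'$ be an independent Poisson variable with mean $m$. Let $\Pi$ be the counting measure of the first $\nu'$ terms, and put
$$\Lambda(V)=\sigma\theta\{\Pi(V)-nP(V)\},\qquad \Lambda^*=\max_z\Lambda(V_z).$$
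The event $\{\sigma\nu'\ge\sigma m\}$ is independent of the sample and has probability at least $1/3$. When it occurs and $\sigma\nu<\sigma m$, we have $4\lambda\sigma\mathbb G_n\mathbf 1_V\le\Lambda(V)$ for all $V\subset H$. Moreover, $\Lambda^*$ is independent of the maximum in (15). So the second part has probability at most $3\,\mathbb E\Psi(\lambda-a\Lambda^*/(4\lambda))$, and (14) will follow from
$$\mathbb Ee^{a\Lambda^*}\le K\mathcal N_{r,p}^{\,a}. \tag{16}$$

The process $\Pi$ is Poisson on $H$ with intensity $\{1-\sigma\theta/2+O(\theta\eta)\}\,nP$. Hence $\Lambda(V)$ is distributed as $\Lambda_{\mu(V)}$ for a Lévy process $(\Lambda_s)$. Expanding the Poisson cumulant gives
$$\log\mathbb Ee^{v\Lambda_s}=8s\{v^2-v+O(\eta)\},\qquad 0\le v\le1.$$
In particular $\mathbb Ee^{\Lambda_s/2}\le e^{-s}$, and $\mathbb Ee^{\Lambda_s}\le K$ for $s\le L$.

Let $0\le s_1<s_2<\dots\le L$ have distinct integer parts, and let $\tau$ be the first $i$ with $\Lambda_{s_i}>y$. By the Markov property and the bound at $v=1/2$, the expected number of exceedances given the past up to $\tau$ is at most $Ke^{(\Lambda_{s_\tau}-y)/2}\le Ke^{\Lambda_{s_\tau}-y}$. Optional stopping of the martingale $e^{\Lambda_s}/\mathbb Ee^{\Lambda_s}$ then gives
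$$\sum_i\mathbb P(\Lambda_{s_i}>y)\le Ke^{-y},\qquad y\in\mathbb R. \tag{17}$$

For a bracket $(W,W')$, put $B=W'\setminus W$. Let $Y$ be the maximum of $|\Lambda(V_z\cap B)|$ over the sets that it covers. Then $Y$ is independent of $\Lambda(W)$, and
$$Y\le\theta\max_z\big|\Pi(V_z\cap B)-\Pi(B)P(V_z\mid B)\big|+\theta\,|\Pi(B)-nP(B)|.$$
The Poisson variable $\Pi(B)$ satisfies $\theta^2\mathbb E\Pi(B)\le K$ and $\theta|\mathbb E\Pi(B)-nP(B)|\le K$. Applying (8) conditionally on $\Pi(B)$ gives $\mathbb Ee^{2Y}\le K$. Therefore
$$\mathbb P(\Lambda(W)+Y>y)\le K\sum_{i\ge0}e^{-2i}\,\mathbb P(\Lambda(W)>y-i-1).$$
Arrange the brackets in $\mathcal N_{r,p}$ lists, each with at most one bracket per level, and apply (17) to each list. We obtain $\mathbb P(\Lambda^*>y)\le K\mathcal N_{r,p}e^{-y}$. Since $a<1$, integration gives (16).

*Step 5: the sum of the breadths.* We show that, for each $r$,
$$\sum_pw_{r,p}\,\mathcal N_{r,p}^{\,a}\le K\lambda^{1+a}L^{1-a}. \tag{18}$$
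It suffices to sum over one residue class modulo $D$. Let $p_0>p_1>\dots>p_q$ index its nonempty classes. Write $\mathcal Z^l,H_l,w_l,\mathcal N_l$ for the objects attached to $p_l$, and put $\delta_l=(p_{l-1}-p_l)r$. By (11), both $q$ and $\sum_l\delta_l$ are at most $K\lambda\sqrt L$. Also $\sum_lw_l\le K\lambda$. For $i\neq j$ let $Q_{ij}(z)=\{x_i>z_i,\ x_j>z_j\}$.

Consider first $l=0$. Let $G=\lceil M/L\rceil$. Call $y\in\{0,1/G,\dots,1\}^d$ admissible if $\mu(H_0\cap Q_{ij}(y))\le3L$ for all $i\ne j$. Rounding down any $z\in\mathcal Z^0$ gives an admissible point, so $z$ lies above a minimal admissible point $y$.

Let $\varphi_{ij}(v)$ be the least grid value of $y_i$ allowed by the constraint on the pair $i,j$ when $y_j=v$. By minimality, each $i$ has a partner $j(i)\ne i$ with $y_i=\varphi_{i,j(i)}(y_{j(i)})$. The map $i\mapsto j(i)$ has no fixed point, so it has at most $d/2$ cycles. The point $y$ is determined by this map and by one coordinate on each cycle. There are thus at most $KG^{d/2}$ minimal points.

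For each of them, apply Lemma 3 with $E=H_0\cap\{N_y\ge2\}$, which has measure at most $KL$. This gives
$$\mathcal N_0\le KG^{d/2}L^{d-1}\le K\lambda^dL^{d-2},\qquad\text{so}\qquad \mathcal N_0^{\,a}\le K\lambda^{1+a}L^{1-a}.$$

For $l\ge1$, put $E_l=\bigcup_{z\in\mathcal Z^l}V_z$ and $M_l=\mu(E_l)+1$. We claim that
$$\mathcal N_l\le KM_l(L+\delta_l)^{d-2},\qquad \sum_{l\ge1}M_l\le KM. \tag{19}$$

Fix $y\in\mathcal Z^{l-1}$. By (b), each $z\in\mathcal Z^l$ has an index $j$ such that $z_i>y_i$ for all $i\ne j$. In particular $S_z\subset\{N_y\ge2\}\setminus H_l$, whence
$$\mu(H_l\cap\{N_y\ge2\})\le s(y)+L-s(z)\le\delta_l+2L.$$
Group the parameters according to $j$. Subdivide according to the interval $I$ containing $z_j$, in a partition of the $j$th axis into at most $2M_l$ intervals with $\mu(E_l\cap\{x_j\in I\})\le1$. In one group, let $z^{(i)}$ have the least $i$th coordinate. Every $V_z$ of the group is contained in
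$$E=\big(E_l\cap\{N_y\ge2\}\big)\ \cup\ \big(E_l\cap\{x_j\in I\}\big)\ \cup\ \bigcup_{i\ne j}V_{z^{(i)}}.$$
Indeed, the first set accounts for the pairs of coordinates that avoid $j$, and the others account for the pairs that contain $j$. Since $\mu(E)\le K(L+\delta_l)$, the second statement of Lemma 3 gives the first half of (19).

For the second half, fix $i\ne j$ and put $E^{ij}_l=H_l\cap\bigcup_{z\in\mathcal Z^l}Q_{ij}(z)$. Suppose that $x\in E^{ij}_l\cap E^{ij}_{l'}$ with $l'>l$. By (b), $x$ exceeds all members of $\mathcal Z^l$ in coordinate $i$, or all of them in coordinate $j$. In the first case $x\in V_z$ for a member $z$ of $\mathcal Z^l$ with least $j$th coordinate, and the second case is symmetric. So $E^{ij}_l$ meets the union of all later sets in measure at most $2L$. Therefore
$$\sum_l\mu(E^{ij}_l)\le M+2L(q+1)\le KM.$$
Summing over the pairs completes (19).

Since $(d-2)a=1-a$ and $w_l\le1$, Hölder's inequality yields
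$$\sum_{l\ge1}w_l\,\mathcal N_l^{\,a}\le K\Big(\sum_{l\ge1}M_l\Big)^a\Big(\sum_{l\ge1}w_l(L+\delta_l)\Big)^{1-a}\le KM^a(\lambda L)^{1-a}.$$
This proves (18).

Finally, sum (14) over the nonempty classes, of which there are at most $K\lambda L$. By (18) and $\sum_re^{-\gamma r}\le K$, the total is at most $K\lambda^aL^{1-a}e^{-2\lambda^2}$. Since $L\asymp\log\lambda$, this is (10). ■

Propositions 1 and 2 together prove (2).

## 4 Consequences for the Bernstein estimator

The laws used in Proposition 1 depend on $t$ and $n$. For $d\ge3$, however, (1) cannot be rescued by letting its constant depend on the copula. Take the density equal to $2^{d-1}$ on $[0,\frac12]^d\cup[\frac12,1]^d$ and to zero elsewhere, and let $n$ be even.

Suppose that the lower cube receives $n/2+\nu$ observations, with $\nu\ge0$. In each coordinate, $\nu$ of them have rank above $n/2$. Given $\nu$, these $d$ subsets are independent and uniform, so their pairwise overlaps are $O_P(1)$. On this event,
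$$nC_n(\tfrac12,\dots,\tfrac12)=n/2-(d-1)\nu+O_P(1).$$
Since $\nu/\sqrt n$ is asymptotically $N(0,\frac14)$, the lower limit along even $n$ of the probability in (1) is at least $1-\Phi(2at)$, where $\Phi$ is the standard normal distribution function. For large $t$ this contradicts (1) whenever $\epsilon<2-2a^2$.

The next proposition transfers the results to the Bernstein estimators.

**Proposition 3.** *Let $d\ge2$ and $t\ge2$.*

**(i)** *For all $n,k\ge1$ and every law with continuous margins,*
$$\mathbb P\big(\sqrt n\,\|\hat C_k-B_kC\|>t\big)\le K\pi_d(t),\qquad \mathbb P\big(\sqrt n\,\|\hat c_k-c_k\|>(2k)^dt\big)\le K\pi_d(t).$$

**(ii)** *The supremum of the first probability over $n$, $k$ and $P\in\mathcal D$ is at least $\gamma\pi_d(t)$.*

**Proof of Proposition 3** At each point, $\hat C_k-B_kC$ is a convex combination of values of $C_n-C$. Similarly, $\hat c_k-c_k$ is $k^d$ times a convex combination of increments of $C_n-C$ over cubes, and each increment has $2^d$ terms. Part **(i)** now follows from Proposition 2.

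For part **(ii)**, take $k=n^2$. The Lipschitz property of copulas gives $\|B_kC-C\|\le d/(2n)$. Apply Proposition 1 to $\hat C_k$ at the level $t+1/t$, and note that $\pi_d(t+1/t)\ge\gamma\pi_d(t)$. ■

For $d=2$ and $n\varepsilon^2\ge64k^4$, part **(i)** reads
$$\mathbb P\big(\|\hat c_k-c_k\|>\varepsilon\big)\le K\,\frac{n\varepsilon^2}{k^4}\exp\Big(-\frac{n\varepsilon^2}{8k^4}\Big).$$
The function $c_k$ is the centring that Bouezmarni et al. (2011) denote by $\mathbb E(\hat c)$. Their exponential bound is thus justified for ranks, with no loss in the exponent. In higher dimensions the constant in the exponent changes, which does not affect its use in consistency proofs. We do not claim that the power of $k$ in the density bound is optimal.

## 5 Conclusion

For i.i.d. data with continuous margins, we found the exact order of the worst-case tail of the empirical copula in every fixed dimension, and showed that no estimator improves on that order asymptotically. Kiefer's exponent is correct only for $d=2$, where the factor $t^2$ is necessary. For $d\ge3$ the exponent is $2/(d-1)^2$ and the factor is $t^{1/(d-1)}(\log t)^{(d-2)/(d-1)}$. Our constants are not explicit, and their dependence on $d$ remains to be determined.

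## References

Adler, R. J. and L. D. Brown (1986). Tail behaviour for suprema of empirical processes. *Annals of Probability 14*, 1–30.

Bouezmarni, T., A. El Ghouch, and A. Taamouti (2011). Bernstein estimator for unbounded density copula. Technical Report 11029, IAP Statistics Network. A later version appeared in *Statistics & Risk Modeling 30* (2013), 343–360.

Choudhury, M., D. Das, and S. Ghosh (2026). Asymptotic theory of tail dependence and bootstrap for checkerboard copulas. arXiv:2601.10252.

Deheuvels, P. (1979). La fonction de dépendance empirique et ses propriétés. *Bulletin de l'Académie Royale de Belgique, Classe des Sciences 65*, 274–292.

Dvoretzky, A., J. Kiefer, and J. Wolfowitz (1956). Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Annals of Mathematical Statistics 27*, 642–669.

Genest, C. and J. Segers (2010). On the covariance of the asymptotic empirical copula process. *Journal of Multivariate Analysis 101*, 1837–1845.

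Janssen, P., J. Swanepoel, and N. Veraverbeke (2012). Large sample behavior of the Bernstein copula estimator. *Journal of Statistical Planning and Inference 142*, 1189–1197.

Kiefer, J. (1961). On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm. *Pacific Journal of Mathematics 11*, 649–660.

Kuiper, N. H. (1960). Tests concerning random points on a circle. *Indagationes Mathematicae 22*, 38–47.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability 18*, 1269–1283.

Sancetta, A. and S. Satchell (2004). The Bernstein copula and its applications to modeling and approximations of multivariate distributions. *Econometric Theory 20*, 535–562.

Segers, J. (2012). Asymptotics of empirical copula processes under non-restrictive smoothness assumptions. *Bernoulli 18*, 764–782.

Talagrand, M. (1994). Sharper bounds for Gaussian and empirical processes. *Annals of Probability 22*, 28–76.

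van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes.* Springer, New York.
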